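\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\tS}{\tilde S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Apportioning an Infection among Independently Labeled Networks from a Few Reports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virus seldom keeps to one contact network. We ask whether the contribution of each network can be measured when the only data are the identities of a few infected nodes at one unknown time. We study an SI epidemic that spreads simultaneously, at unknown fixed rates, on at least two of several known networks on $n$ nodes. The networks are labeled independently at random. Each is a connected Cayley graph of bounded degree, such as a toroidal grid, or a random regular graph of fixed even degree.

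We find an explicit exponent $\alpha^*\in(0,1)$ that governs the problem. Let $n^{\alpha+o(1)}$ nodes be infected, where $0<\alpha<1$, and let a fixed number $m\ge2$ of them, chosen uniformly, report. If $\alpha$ is bounded below $(1-1/m)\alpha^*$, a polynomial-time algorithm consistently estimates all the relative rates, given a lower bound on the nonzero ones. In particular, two reports can suffice. If $\alpha$ is bounded above that value, no test can even tell the reports from a random sickness. Above $\alpha^*$ this remains true for $n^\delta$ reports, for some $\delta>0$. For a grid accompanied by a second network, $\alpha^*$ tends to zero as the second network becomes weak.
\end{abstract}

\section{Introduction}

A phone worm may travel by Bluetooth and by text message during the same outbreak. A human pathogen may pass between neighbors and also between colleagues. Someone who can afford to close only one channel needs to know how the transmission is divided among them. Often this has to be decided from a short list of confirmed cases, with no infection times and no known source.

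Milling, Caramanis, Mannor and Shakkottai \cite{MCMS} asked when such a list reveals which network is mainly responsible for an epidemic, and when it separates an epidemic from a random sickness. They wanted the largest outbreak and the smallest number of reports for which this is possible. They modeled unrelated networks by labeling them independently at random, and they gave sufficient conditions, with order $\log n$ reports, for an epidemic that uses exactly one network.

We keep their independent labelings and let the epidemic use several networks at once. The reports then show no clustering on any single network. Nevertheless, two reports can determine all the relative rates. The reason is that two infected nodes are joined by a transmission chain of length of order $\log n$. The chain switches networks many times, and the statistics of its segments encode the rates. The difficulty is to recognize this chain among all other routes between the two nodes, and we determine how large the outbreak can be before that becomes impossible.

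\subsection{Setting and Results}

The known networks $G_1,\dots,G_L$ are connected Cayley graphs of bounded degree, placed on the same $n$ nodes by independent uniform labelings. The infection crosses each edge of $G_i$ at a fixed unknown rate $r_i$. At least two rates are positive, and a lower bound on the positive relative rates is known. When $n^{\alpha+o(1)}$ nodes are infected, with $0<\alpha<1$ unknown, we see $m$ uniform samples from them. The exponent $\alpha^*$, defined in \eqref{eq:alphastar}, involves only passage times on the individual networks. The inequalities below are understood to hold with a fixed margin.

\begin{itemize}
\item[(i)] \textbf{Algorithm:} For fixed $m\ge2$ and $\alpha<(1-1/m)\alpha^*$, the Calibrated Ball Algorithm consistently estimates the relative rates. It also recognizes a random sickness, and it runs in randomized polynomial time (Theorem \ref{thm:main}).

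\item[(ii)] \textbf{Matching Converse:} For fixed $m$ and $\alpha>(1-1/m)\alpha^*$, the data are within $o(1)$ in total variation of a random sickness. For $\alpha>\alpha^*$ this holds with up to $n^\delta$ reports (Theorem \ref{thm:converse}). For every $\alpha$, tests that see only the positions of $n^\delta$ reports on the separate networks have no power (Theorem \ref{thm:separate}). Here $\delta>0$ depends on the parameters.

\item[(iii)] \textbf{Grids and Random Regular Graphs:} The threshold extends to random regular networks of even degree, where $\alpha^*$ has a closed form. For a grid together with a second network whose rate is $\eps$ times as large, $\alpha^*=O(1/\log(1/\eps))$.
\end{itemize}

On a grid alone, $\log n$ reports detect an epidemic up to a constant fraction of infected nodes \cite{MCMS}. By (ii) and (iii), a sufficiently weak fixed leak into a second network makes an outbreak of size $n^{0.01}$ undetectable from that many reports, by any method.

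\subsection{Related Work}

The closest work is \cite{MCMS}. Later papers allowed false reports \cite{noisy,Meirom}. Khim and Loh \cite{KL} gave permutation tests that compare two graphs without independent labelings and allow infection from outside. In these problems the contagion uses one graph under each hypothesis. Networks can also be learned from the infection times of many cascades \cite{NS,ACKP}, including mixtures of two graphs \cite{HBGC} and hidden layers \cite{GCW}. Spreading on multiplex networks is surveyed in \cite{survey}, and \cite{HC} diagnoses a dominant layer from temporal correlations. We know of no earlier result that recovers the rates of simultaneously active networks from a bounded number of reports, or that locates the threshold for doing so.

Our converse borrows from the theory of random walks that mix at an entropic time \cite{BLPS,BCS,BL,HSS}. In particular, Dubail \cite{Dubail} treats the walk on two graphs superposed by a random permutation. From this literature we take the plan of first spreading a distribution by entropy and then flattening it with a spectral gap. Here the walk is replaced by $m$ dependent samples from a growing cluster with a hidden source, which produces the factor $1-1/m$.

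Several other tools are standard. The tilting in Section \ref{sec:costs} comes from general branching processes \cite{Nerman}; see \cite{BHH} for their use in first-passage percolation on random graphs. Equations of the form \eqref{eq:malthus} are familiar on free products \cite{CGM}. Lemma \ref{lem:collision} is an exposure argument in the style of \cite{BS}. An epidemic is compared with one on a covering tree already in \cite{MCMS}. Our algorithm combines the Comparative Ball Algorithm of that paper with the minimum description length principle \cite{Rissanen}.

\subsection{Outline of the Paper}

Section \ref{sec:model} defines the model and $\alpha^*$. Section \ref{sec:identify} gives the algorithm and its guarantee. Section \ref{sec:random} proves the impossibility results. Section \ref{sec:topologies} treats particular topologies.

\section{The Model}\label{sec:model}

Fix integers $L\ge2$ and $\Delta\ge2$, and a number $0<\kappa\le1/2$. The node set $V$ has size $n$, and $n\to\infty$ along any sequence. We write $\Lambda=\log n$. ``With high probability'' (w.h.p.) means with probability tending to one.

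\subsection{Objective}

The observer sees the labeled networks and the reports $R=(R_1,\dots,R_m)$. Since the elapsed time is unknown, only relative rates matter. We therefore take the rate vector $r$, which does not depend on $n$, in the compact set
\[
\Theta=\Big\{r\in(\{0\}\cup[\kappa,1])^L:\ \textstyle\sum_i r_i=1,\ \text{at least two }r_i\text{ are positive}\Big\}.
\]
Network $i$ is \emph{active} if $r_i>0$. The goal is to estimate $r$, or to declare that the reports come from a random sickness.

\subsection{Infection Model}

A uniformly chosen source $s$ is infected at time $0$. Each infected node infects each of its $G_i$-neighbors at rate $r_i$, independently over edges and networks. Let $S(t)$ be the infected set at time $t$. Given $S(t)$, the reports are independent uniform elements of it. In a \emph{random sickness} they are independent uniform elements of $V$.

In \cite{MCMS} each infected node reports with some probability $q$. We fix the number of reports instead, so that their identities are the only information.

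\subsection{Graph Structure}

Each $G_i$ is the Cayley graph of a group $\Gamma_i$ of order $n$, with a symmetric generating set $A_i$ of at most $\Delta$ non-identity elements. These may vary arbitrarily with $n$. Examples are rings, toroidal grids and Cayley expanders. Node $v$ has position $\sigma_i(v)$ in $G_i$, where the $\sigma_i:V\to\Gamma_i$ are independent uniform bijections. Let $P_r$ and $P_0$ be the laws of the data $(\sigma,R)$ under the epidemic and under the random sickness.

A \emph{letter} of network $i$ is a non-identity element $x\in\Gamma_i$, and $\|x\|$ is its distance from the identity in $G_i$. It moves node $v$ to
\[
v\cdot x=\sigma_i^{-1}(\sigma_i(v)x).
\]
A \emph{word} $w$ is a finite sequence of letters in which consecutive letters belong to different networks, and $|w|$ is its number of letters. The words form the free product $\Gamma=\Gamma_1*\dots*\Gamma_L$, which acts on $V$ on the right. The \emph{route} of $w$ from $v$ is the sequence of nodes $v\cdot w'$, where $w'$ runs over the prefixes of $w$, including the empty word and $w$ itself.

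\subsection{The Critical Exponent}

For a letter $x$ of network $i$, let $T_x$ be the time that an epidemic on $G_i$ alone, at rate $r_i$, takes to travel from the identity to $x$. It is infinite if $r_i=0$. Put $g_i(\theta)=\sum_xEe^{-\theta T_x}$, the sum being over the letters of network $i$. For $n\ge3$ there is a unique $\lambda>0$ such that
\begin{equation}\label{eq:malthus}
\sum_{i=1}^Lp_i=1,\qquad\text{where } p_i=\frac{g_i(\lambda)}{1+g_i(\lambda)}.
\end{equation}
This is the growth rate of the epidemic. We take the snapshot at time
\[
t=\alpha\Lambda/\lambda,\qquad\text{with }\alpha\in(0,1)\text{ fixed}.
\]
Proposition \ref{prop:sample} shows that then $|S(t)|=n^{\alpha+o(1)}$ w.h.p.

\begin{definition}
Let $\psi(y)=y\log(1/y)$, with $\psi(0)=0$. The critical exponent is
\begin{equation}\label{eq:alphastar}
\alpha^*=\frac{\sum_i(1-p_i)^2\sum_{x}E\,\psi(e^{-\lambda T_x})}{\sum_i(1-p_i)^2\sum_{x}\psi(E\,e^{-\lambda T_x})},
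\end{equation}
where the inner sums are over the letters of network $i$. We also put $\beta=\alpha/\alpha^*$.
\end{definition}

The numbers $\lambda$, $\alpha^*$ and $\beta$ may depend on $n$. Multiplying all rates by a constant does not change $\alpha^*$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L,\Delta,\kappa,\alpha$ and may change from line to line, and $n$ is large.

\section{Rate Identification Problem}\label{sec:identify}

\subsection{The Calibrated Ball Algorithm}

Each candidate $r\in\Theta$, with its own $\lambda$, assigns to a letter the \emph{cost}
\[
h_r(x)=-\log Ee^{-\lambda T_x}.
\]
The cost $h_r(w)$ of a word is the sum of the costs of its letters. Define
\[
D_r(u,v)=\min\{h_r(w):u\cdot w=v\},\qquad
\Rad_r(\sigma,R)=\min_{u\in V}\max_{j\le m}D_r(u,R_j).
\]
Equation \eqref{eq:malthus} calibrates these distances: for every candidate, a ball of radius $\varrho$ has at most about $e^\varrho$ nodes. Radii for different candidates can therefore be compared directly. Let $\Theta_n\subset\Theta$ be a $1/\Lambda$-net with $O(\Lambda^L)$ points.

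\begin{algorithm}[ht]
\caption{Calibrated Ball Algorithm}
\textbf{Input:} Labeled networks $G_1,\dots,G_L$; reports $R_1,\dots,R_m$; the bound $\kappa$\\
\textbf{Output:} A rate vector or RANDOM
\begin{algorithmic}
\STATE $\hat r\gets$ a minimizer of $\Rad_{r'}(\sigma,R)$ over $r'\in\Theta_n$
\IF{$\Rad_{\hat r}(\sigma,R)\le(1-1/m)\Lambda-\sqrt\Lambda$}
\RETURN $\hat r$
\ELSE
\RETURN RANDOM
\ENDIF
\end{algorithmic}
\end{algorithm}

Given the costs, $D_r$ is a shortest-path computation on pairs (node, network last used). Polynomially many simulations of the individual networks give, w.h.p., $\lambda$ and every $Ee^{-\lambda T_x}$ to within $n^{-2}$, for all candidates. Letter costs are bounded away from zero by Lemma \ref{lem:letters}. Hence this changes distances of size at most $\Lambda$ by a factor $1+O(1/n)$, which affects none of the estimates below. So the algorithm runs in randomized polynomial time.

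\subsection{Main Result}

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, fix $m\ge2$.
\begin{enumerate}[(a)]
\item Under a random sickness, the algorithm returns RANDOM w.h.p.
\item Let $r\in\Theta$ and $0<\alpha<(1-1/m)\liminf_n\alpha^*$. Under $P_r$ the algorithm w.h.p.\ returns a vector $\hat r$, and $\hat r\to r$ in probability.
\end{enumerate}
\end{theorem}

If the number of reports grows and $\alpha<\liminf\alpha^*$, the theorem applies to a large enough fixed number of them.

For the proof we first study the costs. We then show that the reports are reached from the source by words of cost about $\beta\Lambda$. Finally we show that cutting their routes leaves a random sickness.

\subsection{Costs and the Tilted Chain}\label{sec:costs}

We construct SI processes by placing a Poisson clock on each directed edge. In this construction the set infected from several seeds is the union of the sets infected from each seed. On a Cayley graph, the expected size of the epidemic is therefore submultiplicative in time.

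Let $f_x(u)=-\log Ee^{-uT_x}$, computed at unit rate, so that $h_r(x)=f_x(\lambda/r_i)$. The function $f_x$ is increasing and concave, with $f_x(0)=0$. The time $T_x$ is a minimum over paths of sums of independent exponentials. Using one shortest path, or summing over all paths, gives for $u>0$ and $b\ge1$
\begin{equation}\label{eq:paths}
f_x(u)\le\|x\|\log(1+u),\qquad
\sum_{x}b^{\|x\|}e^{-f_x(u)}\le\sum_{\ell\ge1}(b\Delta/u)^\ell,
\end{equation}
where $x$ runs over the letters of one network. Taking $b=u/(2\Delta)$ shows that
\begin{equation}\label{eq:flower}
f_x(u)\ge\|x\|\log\frac u{2\Delta}\qquad(u\ge2\Delta).
\end{equation}

\begin{lemma}\label{lem:letters}
Let $r\in\Theta$, let $i$ be active, and let $x$ range over the letters of network $i$.
\begin{enumerate}[(a)]
\item $c\le\lambda\le C$ and $c\le g_i(\lambda)\le C$.
\item $c\|x\|\le h_r(x)\le C\|x\|$.
\item For a constant $\eta>0$, we have $g_i(\lambda-\eta)\le C$ and $\sum_xe^{\eta\|x\|-h_r(x)}\le C$.
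\item At each time $u\in[1,2]$, the densities of the $T_x$ sum to at most $C$, and each one with $\|x\|\le2$ is at least $c$.
\item If $r'\in\Theta$, $a\ge1$ and $r/a\le r'\le ar$ coordinatewise, then $h_{r'}\le a^2h_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\theta_0=4\Delta L$. By \eqref{eq:paths}, $\sum_x2^{\|x\|}Ee^{-\theta_0T_x}<1/L$, so $\lambda<\theta_0$. Letters with $\|x\|=1$ and $\|x\|=2$ give $g_i(\kappa/2)\ge2/3+4/9>1$. Two networks are active, so $\lambda>\kappa/2$. Every active network has $g_i(\lambda)\ge\kappa/(\kappa+\theta_0)$, and hence $p_i\ge c$. Applying this to another active network gives $p_i\le1-c$.

(b) The upper bound follows from \eqref{eq:paths}. By concavity and \eqref{eq:flower}, $h_r(x)\ge f_x(\lambda)\ge(\lambda/\theta_0)f_x(\theta_0)\ge c\|x\|$.

(c) Let $N_i(u)$ be the expected size at time $u$ of the epidemic on $G_i$ alone. Then
\[
\int_0^\infty\lambda e^{-\lambda u}N_i(u)\,du=1+g_i(\lambda)\le C.
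\]
So $e^{-\lambda u_0}N_i(u_0)\le1/2$ for some $u_0\in[1,C]$. Submultiplicativity gives $N_i(u)\le Ce^{(\lambda-2\eta)u}$ for a constant $\eta\in(0,\lambda/2)$, and the first bound follows. Now write $\lambda=(1-a)(\lambda-\eta)+a\theta_0$, so that $c\le a<1$. By H\"older's inequality,
\[
\sum_x2^{a\|x\|}Ee^{-\lambda T_x}\le g_i(\lambda-\eta)^{1-a}\Big(\sum_x2^{\|x\|}Ee^{-\theta_0T_x}\Big)^a\le C.
\]
Decreasing $\eta$ gives the second bound.

(d) The density of $T_x$ is the expected rate at which $x$ is being infected. These rates sum to at most $\Delta N_i(u)\le\Delta e^{2\Delta}$. If $\|x\|\le2$, then with probability at least $c$ the infected set at time $u$ is exactly a given shortest path to $x$ with $x$ removed. On that event $x$ is being infected at rate at least $\kappa$.

(e) Each $g_i(\theta)$ is a decreasing function of $\theta/r_i$, so the growth rate of $r'$ satisfies $\lambda'\le a\lambda$. Thus $\lambda'/r_i'\le a^2\lambda/r_i$, and concavity of $f_x$ finishes the proof.
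\end{proof}

We next define the \emph{tilted chain}, with law $\hat P$. It produces networks $I_k$, letters $X_k$ and durations $\xi_k$, for $k\ge1$. The first network is $i$ with probability $p_i$. After network $i$ comes network $j\ne i$ with probability $p_j/(1-p_i)$. Given the networks, the pairs $(X_k,\xi_k)$ are independent, and for a letter $x$ of network $i$,
\[
\hat P(X_k=x,\ \xi_k\in du\mid I_k=i)=e^{-\lambda u}P(T_x\in du)/g_i(\lambda).
\]
Put $W_\ell=X_1\cdots X_\ell$ and $\tau_\ell=\xi_1+\dots+\xi_\ell$. Since $p_i/g_i(\lambda)=1-p_i$, the product of the transition probabilities telescopes. For a word $w=x_1\cdots x_\ell$ that ends in network $i$,
\begin{equation}\label{eq:tilt}
\hat P(W_\ell=w,\ \xi_1\in du_1,\dots,\xi_\ell\in du_\ell)=(1-p_i)\prod_{k\le\ell}e^{-\lambda u_k}P(T_{x_k}\in du_k).
\end{equation}
In particular $\hat P(W_\ell=w)=(1-p_i)e^{-h_r(w)}$, and so for every $\ell\ge0$,
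\begin{equation}\label{eq:kraft}
1\le\sum_{|w|=\ell}e^{-h_r(w)}\le C.
\end{equation}

The stationary law of $I_k$ is proportional to $p_i(1-p_i)=(1-p_i)^2g_i(\lambda)$. Let $\bar\xi$ and $\bar h$ be the stationary means of $\xi_k$ and $h_r(X_k)$. Both lie in $[c,C]$ by Lemma \ref{lem:letters}, and \eqref{eq:alphastar} reads
\begin{equation}\label{eq:ratio}
\alpha^*=\lambda\bar\xi/\bar h.
\end{equation}
So $\alpha^*$ is the growth rate divided by the entropy per unit time of a transmission chain.

We have $c\le\alpha^*\le1-c$. For the upper bound, note that $\psi''\le-1$ on $(0,1]$. Hence each term $\psi(Ee^{-\lambda T_x})$ exceeds $E\psi(e^{-\lambda T_x})$ by at least $\mathrm{Var}(e^{-\lambda T_x})/2$, and this variance is at least $c$ for an active generator.

The next lemma says that different rate vectors favor different words.

\begin{lemma}\label{lem:separate}
For distinct $r,r'\in\Theta$ there is $\rho=\rho(r,r')<1$ such that, for large $n$ and all $\ell$,
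\[
\sum_{|w|=\ell}e^{-(h_r(w)+h_{r'}(w))/2}\le C\rho^\ell.
\]
\end{lemma}

\begin{proof}
In this proof $c$ may depend on $r$ and $r'$, and primes refer to $r'$. By \eqref{eq:tilt}, the sum is at most $C\sum_w(\hat P(W_\ell=w)\hat P'(W_\ell=w))^{1/2}$. Only networks active for both vectors contribute. After such a network $i$, the next letter has law
\[
\pi_i(x)=e^{-h_r(x)}\frac{1-p_j}{1-p_i}\qquad(x\text{ in network }j\ne i).
\]
It is enough to find a network $j$ such that $\pi_i$ and $\pi_i'$ have total variation distance at least $c$ for every such $i\ne j$. Indeed, then $\sum_x(\pi_i(x)\pi_i'(x))^{1/2}\le1-c$ for these $i$. The same sum is at most $1$ for $i=j$, and at least one of any two consecutive letters lies outside network $j$.

If some network is active for only one of the two vectors, take it as $j$. Otherwise the ratios $r_j'/r_j$ are not all equal. So for some active $j$, the numbers $u=\lambda/r_j$ and $u'=\lambda'/r_j'$ differ by at least $c$. By symmetry assume $u'>u$. By \eqref{eq:paths} and \eqref{eq:flower}, there is a constant $u_1>u'$ with $f_x(u_1)-f_x(u)\ge\|x\|$ for all $x$. Concavity gives
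\[
f_x(u')-f_x(u)\ge\frac{u'-u}{u_1-u}\|x\|\ge c\|x\|.
\]
Thus $\pi_i'(x)/\pi_i(x)\le Ce^{-c\|x\|}$ on network $j$. The diameter of $G_j$ tends to infinity, so we can choose $x$ with $\|x\|$ equal to a large constant. Then $\pi_i'(x)\le\pi_i(x)/2$, while $\pi_i(x)\ge c$ by Lemma \ref{lem:letters}(b).
\end{proof}

\subsection{The Epidemic on the Free Product}

Let $\tS(u)$ be the epidemic on the Cayley graph of $\Gamma$, started at the empty word, in which the generators in $A_i$ transmit at rate $r_i$. It is independent of $(\sigma,s)$. This graph consists of copies of the $G_i$ glued at cut vertices. So the infection time $T_w$ of $w=x_1\cdots x_\ell$ is a sum of independent \emph{durations}, distributed as $T_{x_1},\dots,T_{x_\ell}$. We regard each infected word as marked with its durations. Markov's inequality gives
\begin{equation}\label{eq:markov}
P(T_w\le u)\le e^{\lambda u-h_r(w)}.
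\end{equation}
By \eqref{eq:tilt}, for any set $H$ of marked words,
\begin{equation}\label{eq:manytoone}
E|\tS(u)\cap H|\le C\sum_{\ell\ge0}\hat E\big[e^{\lambda\tau_\ell};\ \tau_\ell\le u,\ (W_\ell,\xi_1,\dots,\xi_\ell)\in H\big].
\end{equation}
Put $K=\lceil\Lambda^2\rceil$. The total rate out of a vertex is at most $\Delta$, and $t=O(\Lambda)$. Hence the expected number of transmission paths with at least $K/2$ edges completed by time $t$ is at most
\begin{equation}\label{eq:long}
\sum_{\ell\ge K/2}(\Delta t)^\ell/\ell!=n^{-\omega(1)}.
\end{equation}

\begin{lemma}\label{lem:growth}
Let $N(u)=E|\tS(u)|$.
\begin{enumerate}[(a)]
\item $e^{\lambda u}\le N(u)\le Ce^{\lambda u}$ and $E|\tS(u)|^2\le Ce^{2\lambda u}$.
\item Let $u\ge2$ and let $i,j$ be networks. The expected number of nonempty words in $\tS(u)$ that neither start in network $i$ nor end in network $j$ is at least $ce^{\lambda u}$.
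\item W.h.p., $n^\alpha/\Lambda\le|\tS(t)|\le n^\alpha\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:kraft}, $\int_0^\infty\lambda e^{-\lambda u}N(u)\,du=\sum_we^{-h_r(w)}=\infty$. If $N(u)<e^{\lambda u}$ for some $u$, submultiplicativity would make this integral finite. This proves the lower bound.

By Lemma \ref{lem:letters}(d), each $\xi_k$ lies in $[1,2]$ with conditional probability at least $c$. So the expected number of $\tau_\ell$ in any unit interval is at most $C$, and \eqref{eq:manytoone} gives the upper bound.

For the second moment, consider the martingale $E[\,|\tS(u)|\mid\tS(u')]$ for $0\le u'\le u$. It is continuous and of finite variation between infections. Infections occur at rate at most $\Delta|\tS(u')|$. By the union property, each causes a jump of at most $N(u-u')$. Therefore
\[
\mathrm{Var}\,|\tS(u)|\le\int_0^u\Delta N(u')N(u-u')^2\,du'\le Ce^{2\lambda u}.
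\]

(b) Any nonempty word can be made to satisfy the two constraints by adding at most one active generator at each end. This map is at most four-to-one. The added letters have total duration at most $1$ with probability at least $c$. So the expectation is at least $c(N(u-1)-1)\ge ce^{\lambda u}$.

(c) The upper bound is Markov's inequality. For the lower bound, fix $k$ and take $k$ distinct letters $x$ of an active network $i$, each with $\|x\|\le k$. They are all infected by time $k^3$, except with probability $1/(\kappa k)$. For each of them, count the words that properly extend it and are infected within a further time $t-k^3$. These $k$ counts are independent. By (a), (b) and the Paley--Zygmund inequality, each is at least $ce^{\lambda(t-k^3)}$ with probability at least $c$. Hence
\[
\limsup_nP(|\tS(t)|<n^\alpha/\Lambda)\le1/(\kappa k)+(1-c)^k.
\]
Let $k\to\infty$.
\end{proof}

Fix a small $\eps>0$ and put $\ell_0=\lceil\eps\Lambda\rceil$. Write a word with more than $2\ell_0$ letters as $w=zy\zeta$, where the \emph{head} $z$ and the \emph{tail} $\zeta$ each have $\ell_0$ letters. We call $y$ the \emph{body}. Such a marked word is \emph{typical} if:
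\begin{enumerate}[(T1)]
\item $|w|\le K$ and $|y|\ge c_0\Lambda$;
\item both $h_r(w)$ and $h_r(y)$ are within $C_0\eps\Lambda$ of $\beta\Lambda$;
\item the cost of the head and the total durations of the head and of the tail are each at most $C_0\eps\Lambda$;
\item the tail contains at least $c_0\ell_0$ disjoint pairs of consecutive letters with both durations in $[1,2]$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
The constants $c_0,C_0>0$ can be chosen independently of $\eps$ so that the following holds. For each small $\eps$ there is $\gamma>0$ such that the expected number of words in $\tS(t)$ that are not typical is $O(n^{\alpha-\gamma})$.
\end{lemma}

\begin{proof}
The chain $I_k$ is irreducible on the active networks, and its nonzero transition probabilities are at least $c$. Given this chain, $\xi_k$ and $h_r(X_k)$ have bounded exponential moments, by Lemma \ref{lem:letters}(b),(c). Solving Poisson's equation for the chain writes each of their centered partial sums as a martingale plus a bounded term. Chernoff's bound therefore applies. The sum of either variable over a given run of $\ell$ steps is within $\eps\max(\ell,\Lambda)$ of $\ell$ times its stationary mean, except with probability $O(n^{-\gamma})$ for some $\gamma=\gamma(\eps)>0$.

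Apply \eqref{eq:manytoone}. By \eqref{eq:long} we need only consider $\ell\le K$. The terms with $\tau_\ell<t-\eps\Lambda$ contribute at most $CKn^{\alpha-\lambda\eps}$. Suppose instead that $t-\eps\Lambda\le\tau_\ell\le t$, and that the concentration above holds for the whole word, its head and its tail. Then $\ell=t/\bar\xi+O(\eps\Lambda)$. By \eqref{eq:ratio} the cost is $\bar ht/\bar\xi+O(\eps\Lambda)=\beta\Lambda+O(\eps\Lambda)$. The head and tail have costs and durations $O(\eps\Lambda)$. The implied constants do not depend on $\eps$, so (T1)--(T3) hold. By Lemma \ref{lem:letters}(d) and a binomial tail bound, (T4) fails with probability at most $e^{-c\ell_0}$. The exceptions thus contribute $O(Kn^\alpha(n^{-\gamma}+n^{-c\eps}))$. Decreasing $\gamma$ finishes the proof.
\end{proof}

To return from $\Gamma$ to $V$, we need to know that distinct words rarely lead to the same node.

\begin{lemma}\label{lem:collision}
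If $1\le|w|\le n/2$, then $P(s\cdot w=s)\le|w|^2/n$. Consequently, $P(s\cdot w=s\cdot w')\le CK^2/n$ for distinct words $w,w'$ with at most $2K$ letters each.
\end{lemma}

\begin{proof}
Let $v_0,v_1,\dots$ be the route of $w=x_1x_2\cdots$ from $s$. Always $v_k\ne v_{k-1}$. Let $k\ge2$, suppose that $v_0,\dots,v_{k-1}$ are distinct, and let $x_k$ belong to network $i$. Condition on these nodes and on the positions of $v_0,\dots,v_{k-2}$ in all networks. The route entered $v_{k-1}$ through a network other than $i$, so $\sigma_i(v_{k-1})$ is uniform among $n-k+1$ positions. At most $k-1$ of them send $v_k$ to an earlier node. Summing $(k-1)/(n-k+1)$ over $k\le|w|$ gives the first claim. For the second, apply the first to $ww'^{-1}$.
\end{proof}

Let $\cF$ be generated by the infection times of the words with at most $\ell_0$ letters. Let $S'$ be the set of words in $\tS(t)$ with more than $2\ell_0$ letters, and put $M=E[\,|S'|\mid\cF]$. Define a random probability measure on marked words by
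\[
\nu(H)=E[\,|S'\cap H|\mid\cF]/M.
\]
We will see that $M>0$ w.h.p.; when $M=0$, define $\nu$ arbitrarily.

\begin{proposition}\label{prop:sample}
W.h.p., $|S(t)|=n^{\alpha+o(1)}$. For each small $\eps$ there is $\delta>0$ such that, for $m\le n^\delta$, the reports can be coupled with $(\cF,w_1,\dots,w_m)$, which is independent of $(\sigma,s)$, so that the following hold.
\begin{enumerate}[(a)]
\item Given $\cF$, the marked words $w_j$ are independent with law $\nu$.
\item W.h.p.\ they are all typical, their heads are distinct, and $R_j=s\cdot w_j$ for every $j$.
\item If $m$ is fixed and $E|\tS(t)\cap H|=o(n^\alpha/\Lambda)$, then w.h.p.\ no $w_j$ lies in $H$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Embedding the epidemic.} Grow a set $S^\circ(u)\subset\tS(u)$ from the empty word, using the same Poisson clocks. When the clock from $w\in S^\circ$ to a neighbor $w'$ rings, add $w'$ unless $s\cdot w'\in s\cdot S^\circ$. Then $w\mapsto s\cdot w$ is injective on $S^\circ$, and each edge out of a node of $s\cdot S^\circ$ is driven by exactly one clock. Hence $s\cdot S^\circ(u)$ is the epidemic $S(u)$.

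Suppose that no vertex on the transmission path to $w\in\tS(t)$ has the same image in $V$ as another element of $\tS(t)$. Induction along the path shows that $w\in S^\circ(t)$. Now let $w$ be uniform in $\tS(t)$. Conditioning on the clocks and using \eqref{eq:long} and Lemma \ref{lem:collision}, we get
\[
P(w\notin S^\circ(t))\le K\cdot N(t)\cdot CK^2/n+n^{-\omega(1)}\le CK^3n^{\alpha-1}.
\]
With Lemma \ref{lem:growth}(c), this gives the size of $S(t)$. It also shows that, for small $\delta$, the reports can be coupled to agree w.h.p.\ with the images of $m$ uniform samples from $\tS(t)$.

The probability that one of these samples lies in a set $H$ is at most $o(1)+m\Lambda n^{-\alpha}E|\tS(t)\cap H|$. So they satisfy (c). By Lemma \ref{lem:typical} they are w.h.p.\ all typical if $\delta$ is small. In particular, we may replace them by uniform samples from $S'$.

\emph{Making the samples independent.} Split $S'$ into pieces $S_z$ according to the head $z$. Given $\cF$ the pieces are independent, and $E[\,|S_z|^2\mid\cF]\le Ce^{2\lambda(t-T_z)}$ by Lemma \ref{lem:growth}(a). By \eqref{eq:tilt} and Lemma \ref{lem:letters}(d),
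\[
E\sum_{|z|=\ell_0}e^{-2\lambda T_z}\le C\hat Ee^{-\lambda\tau_{\ell_0}}\le Cn^{-c\eps}.
\]
W.h.p.\ we have $|S'|\ge n^\alpha/(2\Lambda)$ and $|S'|\le\Lambda M$, so $M\ge n^\alpha/(2\Lambda^2)$. Therefore, with a smaller $c$, w.h.p.
\[
\chi:=M^{-2}\sum_zE[\,|S_z|^2\mid\cF]\le n^{-c\eps}.
\]

Condition on such an $\cF$ and put $b=\chi^{1/3}$. By Chebyshev's inequality, $|S'|\ge(1-b)M$ except with probability $b$. The probability that this holds and two samples fall in one piece is at most $m^2\chi/(1-b)^2$. On the remaining event the heads are distinct. Independence of the pieces bounds the law of the samples, restricted to that event, by $(1-b)^{-m}\nu^{\otimes m}$. The total variation distance from $\nu^{\otimes m}$ is thus at most
\[
b+m^2\chi/(1-b)^2+(1-b)^{-m}-1,
\]
which tends to zero for small $\delta$. This last coupling does not involve $(\sigma,s)$.
\end{proof}

\subsection{Cutting the Routes}

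For $r'\in\Theta$, define
\[
Z_{r'}(u,v)=\sum_{|w|\le K,\ u\cdot w=v}e^{-h_{r'}(w)}.
\]
The next proposition shows that changing the labels of $2m$ nodes turns the data into a random sickness. It also shows that these nodes are far from the reports. We use it for both the algorithm and the converse.

\begin{proposition}\label{prop:switch}
Fix words $w_j=z_jy_j$, $j\le m$, with at most $K$ letters each. Suppose that the prefixes $z_j$ are distinct and have $\ell_0$ letters, and that the $y_j$ are nonempty. Put $v_j=s\cdot w_j$. There are a random labeling $\sigma'$, nodes $v'=(v_1',\dots,v_m')$, and a set $B$ of at most $2m$ nodes that contains every $s\cdot z_j$, such that:
\begin{enumerate}[(a)]
\item $\sigma'$ agrees with $\sigma$ outside $B$, and $(\sigma',v')$ has law $P_0$;
\item except with probability $Cm^2K^4/n$, we have $v_j'=v_j\notin B$ for all $j$;
\item for all $r'\in\Theta$ and all $j$, with $Z_{r'}$ computed under $\sigma$,
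\[
E\sum_{b\in B}Z_{r'}(b,v_j)\le me^{-h_{r'}(y_j)}+CmK^3/n.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $b_j=s\cdot z_j$, and let $i_j$ be the network of the first letter of $y_j$. Choose independent uniform nodes $b_1',\dots,b_m'$, and let $B$ consist of all the $b_j$ and $b_j'$. Let $\mathcal E$ be the event that the nodes $b_j'$ and the nodes $s\cdot z$, where $z$ ranges over the set of prefixes of $z_1,\dots,z_m$, are all distinct. On $\mathcal E$, obtain $\sigma'$ by exchanging the positions of $b_j$ and $b_j'$ in network $i_j$, for every $j$. Off $\mathcal E$, put $\sigma'=\sigma$. Let $v_j'$ be $b_j'\cdot y_j$, computed under $\sigma'$.

(a) On $\mathcal E$, the route of $z_j$ from $s$ meets $B$ only at its last node $b_j$, and enters that node through a network other than $i_j$. So these routes are unchanged under $\sigma'$. The map $(\sigma,s,b')\mapsto(\sigma',s,b')$ is therefore an involution, and it preserves the uniform measure. For fixed $\sigma'$ each $y_j$ permutes $V$. Hence $(\sigma',v')$ has law $P_0$.

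(b) By Lemma \ref{lem:collision}, except with probability $Cm^2K^4/n$, the $b_j'$ and the images of the distinct prefixes of $w_1,\dots,w_m$ are all distinct. In that case the first letter of $y_j$ takes $b_j'$, under $\sigma'$, to the same node as it takes $b_j$ under $\sigma$. From that node onward the route avoids $B$.

(c) Each word takes exactly one node to $v_j$. So $EZ_{r'}(b_k',v_j)\le CK/n$ by \eqref{eq:kraft}. In $Z_{r'}(b_k,v_j)$, consider first the word $z_k^{-1}w_j$. Since $|z_k|=|z_j|$, its reduced form ends with $y_j$, so it contributes at most $e^{-h_{r'}(y_j)}$. Any other word $w$ contributes only if $s\cdot z_kw=s\cdot w_j$, which has probability at most $CK^2/n$. The weights of these words sum to at most $CK$.
\end{proof}

\subsection{Analysis of the Algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
A word of cost at most $\varrho\le\Lambda$ has at most $C\Lambda$ letters. By \eqref{eq:kraft} there are at most $C\Lambda e^\varrho$ such words, which bounds the size of a ball. A union bound over the center gives, for every $r'\in\Theta$,
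\begin{equation}\label{eq:null}
P_0\big(\Rad_{r'}\le(1-1/m)\Lambda-\sqrt\Lambda\big)\le\big(C\Lambda e^{-\sqrt\Lambda}\big)^m.
\end{equation}
The sum of this bound over $\Theta_n$ tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
The hypothesis says that $\limsup\beta<1-1/m$. Use the source as the center. Proposition \ref{prop:sample} and (T2), with $\eps$ arbitrarily small, show that
\begin{equation}\label{eq:upper}
\Rad_r(\sigma,R)\le(\beta+o(1))\Lambda\qquad\text{w.h.p.}
\end{equation}

Fix $r'\ne r$. Take $\rho$ from Lemma \ref{lem:separate} and put $\gamma_0=\frac12c_0\log(1/\rho)$. Let $H$ be the set of words whose body satisfies $|y|\ge c_0\Lambda$ and $h_{r'}(y)\le h_r(y)+2\gamma_0\Lambda$. Use \eqref{eq:markov}, and sum over heads and tails with \eqref{eq:kraft}. This gives
\[
E|\tS(t)\cap H|\le Cn^{\alpha+\gamma_0}\sum_{|y|\ge c_0\Lambda}e^{-(h_r(y)+h_{r'}(y))/2}=O(n^{\alpha-\gamma_0}).
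\]
Choose $\eps$ small, with $C_0\eps<\gamma_0$. By Proposition \ref{prop:sample}(b),(c), w.h.p.\ the words $w_j=z_jy_j\zeta_j$ satisfy
\[
h_{r'}(y_j\zeta_j)\ge h_{r'}(y_j)\ge(\beta+\gamma_0)\Lambda.
\]

Condition on typical words with distinct heads that satisfy this bound. Apply Proposition \ref{prop:switch} with $y_j\zeta_j$ in place of $y_j$. Choose $\gamma_1\in(0,\gamma_0)$ with $\limsup\beta+\gamma_1<1-1/m$, and suppose that $\Rad_{r'}(\sigma,R)\le(\beta+\gamma_1)\Lambda$. Then some node has a route of at most this cost to each report. There are two cases.
\begin{itemize}
\item All these routes avoid $B$. Then they are also routes under $\sigma'$, so $\Rad_{r'}(\sigma',R)\le(\beta+\gamma_1)\Lambda$. This has probability $o(1)$, by Proposition \ref{prop:switch}(a),(b) and \eqref{eq:null}.
\item The route to some $R_j$ meets some $b\in B$. Then $Z_{r'}(b,R_j)\ge n^{-\beta-\gamma_1}$. By Proposition \ref{prop:switch}(c) and Markov's inequality, this has probability $O(n^{\gamma_1-\gamma_0}+K^3n^{\beta+\gamma_1-1})=o(1)$.
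\end{itemize}
Thus $\Rad_{r'}(\sigma,R)>(\beta+\gamma_1)\Lambda$ w.h.p. On this event, Lemma \ref{lem:letters}(e) gives $\Rad_{r''}>(\beta+\gamma_1/2)\Lambda$ for all $r''$ in a neighborhood of $r'$ in $\Theta$ that does not depend on $n$.

For any $a>0$, finitely many such neighborhoods cover $\{r'\in\Theta:|r'-r|\ge a\}$. So there is $\gamma_2>0$ such that w.h.p.\ every candidate in this set has radius above $(\beta+\gamma_2)\Lambda$. By \eqref{eq:upper} and Lemma \ref{lem:letters}(e), the point of $\Theta_n$ nearest to $r$ has radius at most $(\beta+o(1))\Lambda$. This is below the threshold of the algorithm. Hence w.h.p.\ the algorithm returns a vector, and $|\hat r-r|<a$.
\end{proof}

\section{Infection vs.\ Random Sickness}\label{sec:random}

\subsection{Summary of Results}

Beyond the range of Theorem \ref{thm:main}, the reports do not even show that there is an epidemic.

\begin{theorem}\label{thm:converse}
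In the model of Section \ref{sec:model}, let $r\in\Theta$ and $0<\alpha<1$.
\begin{enumerate}[(a)]
\item If $m\ge2$ is fixed and $\alpha>(1-1/m)\limsup_n\alpha^*$, then $\|P_r-P_0\|_{TV}\to0$.
\item If $\alpha>\limsup_n\alpha^*$, there is $\delta>0$ such that $\|P_r-P_0\|_{TV}\to0$ for all $m\le n^\delta$.
\end{enumerate}
\end{theorem}

In these regimes the two error probabilities of any test sum to $1-o(1)$, even if the test knows $r$ and $t$. Two epidemics that are both past their thresholds are also indistinguishable from each other.

For example, take two networks with the same topology. The rate vectors $(r_1,r_2)$ and $(r_2,r_1)$ have the same $\alpha^*$. So if $r_1\ne r_2$, the threshold for naming the main network from $m$ reports is exactly $(1-1/m)\alpha^*$.

The second result shows that a successful method must combine the networks, even below the threshold.

\begin{theorem}\label{thm:separate}
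In the model of Section \ref{sec:model}, let $r\in\Theta$ and $0<\alpha<1$. There is $\delta>0$ such that, for $m\le n^\delta$, the laws of the positions $(\sigma_i(R_j))_{i\le L,\,j\le m}$ under $P_r$ and $P_0$ have total variation distance $o(1)$.
\end{theorem}

\begin{proof}
Condition on the words of Proposition \ref{prop:sample}, and apply Proposition \ref{prop:switch} with $\delta<1/2$. W.h.p.\ $\sigma_i(R_j)=\sigma_i'(v_j')$ for all $i$ and $j$, and $(\sigma',v')$ has law $P_0$.
\end{proof}

This covers the ball radii and Steiner tree sizes of \cite{MCMS}, and the neighbor counts of \cite{Meirom,KL}, whenever they are computed on the individual networks.

\subsection{Bodies and Tails}

We use the words $w_j=z_jy_j\zeta_j$ of Proposition \ref{prop:sample}. The bodies will make the law of the reports nearly flat, and the tails will make it uniform.

Let $\cD$ consist of $\cF$, the heads, and the networks and durations of the letters in the tails. Call $\cD$ \emph{good} if the heads are distinct and every $w_j$ satisfies (T3) and (T4). It is good w.h.p.

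Under $\nu$, the letters after the head $z$ and their durations $u_k$ have weight
\[
M^{-1}\mathbf 1\Big\{T_z+\sum_ku_k\le t\Big\}\prod_kP(T_{x_k}\in du_k).
\]
So, given $\cD$, the bodies and the individual tail letters are all independent. A tail letter with duration $u$ takes the value $x$ in its network with probability proportional to the density of $T_x$ at $u$.

Let $t_j$ be $t$ minus the durations of the $j$th head and tail. The law $q_j$ of the body $y_j$ is proportional to $P(T_y\le t_j)$. It is supported on the nonempty words that do not start in the last network of the head and do not end in the first network of the tail. For good $\cD$ and small $\eps$ we have $t_j\ge2$. Then Lemma \ref{lem:growth}(b), \eqref{eq:markov} and \eqref{eq:long} give
\begin{equation}\label{eq:body}
q_j(y)\le Ce^{-h_r(y)},\qquad\sum_{|y|\ge K/2}q_j(y)=n^{-\omega(1)}.
\end{equation}

Given $(\sigma,\cD)$, let $J_j$ be the transition matrix of the move $v\mapsto v\cdot\zeta_j$. It is an average of permutation matrices.

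\begin{lemma}\label{lem:mix}
There is $\gamma=\gamma(\eps)>0$ such that w.h.p.\ every $J_j$ has $\ell^2$ operator norm at most $n^{-\gamma}$ on functions of mean zero.
\end{lemma}

\begin{proof}
We first show that w.h.p.\ the union of any two networks is an expander. A vertex set in a connected graph is determined, up to complement, by the edges that it cuts in a fixed spanning tree. So at most $2(en/(\eta k))^{\eta k}$ sets have at most $\eta k$ boundary edges. The labelings are independent. Hence for $k\le n/2$, the expected number of $k$-sets with at most $\eta k$ boundary edges in each of two given networks is at most
\[
4\Big(\frac{en}{\eta k}\Big)^{2\eta k}\binom nk^{-1}\le4(k/n)^{k/2},
\]
provided $\eta$ is a small absolute constant. The sum over $1\le k\le n/2$ tends to zero.

Let $(\Pi_wf)(v)=f(v\cdot w)$. These operators are unitary, and $\Pi_{ww'}=\Pi_w\Pi_{w'}$. By Cheeger's inequality, w.h.p., for all $i\ne i'$ and all $f$ of mean zero,
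\begin{equation}\label{eq:gap}
\|f\|_2^2\le C\sum_{a\in A_i\cup A_{i'}}\|\Pi_af-f\|_2^2.
\end{equation}

Take a pair of consecutive tail letters as in (T4), in networks $i$ and $i'$. Let $\pi$ be the conditional law of this two-letter word, and put $J=\sum_w\pi(w)\Pi_w$. By Lemma \ref{lem:letters}(d), $\pi(xx')\ge c$ whenever $x,x'$ are letters of these networks with $\|x\|,\|x'\|\le2$. Also
\[
\Xi:=\|f\|_2^2-\|Jf\|_2^2=\tfrac12\sum_{w,w'}\pi(w)\pi(w')\|\Pi_wf-\Pi_{w'}f\|_2^2.
\]

Let $b\in A_{i'}$. Since $n\ge3$, there is $b'\in A_{i'}$ with $b'\ne b^{-1}$, so that $b'b$ is a letter. Comparing the words $x(b'b)$ and $xb'$, for any $x\in A_i$, gives $\|\Pi_bf-f\|_2^2\le C\Xi$. Next let $a\in A_i$, and choose $a'\in A_i$ with $a'\ne a^{-1}$. Comparing $(a'a)b$ and $a'b$ gives $\|\Pi_a\Pi_bf-\Pi_bf\|_2^2\le C\Xi$. With the previous bound, $\|\Pi_af-f\|_2^2\le C\Xi$.

By \eqref{eq:gap}, $J$ has norm at most $1-c$ on functions of mean zero. For good $\cD$, the matrix $J_j$ is a product of at least $c_0\ell_0$ such factors and of other doubly stochastic matrices. The lemma follows.
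\end{proof}

\subsection{Proof of the Converse}

By Proposition \ref{prop:sample} we may take $R_j=s\cdot w_j$. It suffices to show that the law of $R$ given $(\sigma,\cD)$ is w.h.p.\ within $o(1)$ of uniform. Throughout we condition on a good $\cD$.

\begin{proof}[Proof of Theorem \ref{thm:converse}(a)]
Here $\liminf\beta>1-1/m$. Choose $\beta'$, and then a small $\eps$, such that
\[
1-1/m<\beta',\qquad\beta'+(2C_0+2)\eps<\min(1,\liminf\beta).
\]
Put $U_j=s\cdot z_jy_j$ and $Q_j^\sigma(u,v)=\sum_yq_j(y)\mathbf 1\{u\cdot z_jy=v\}$. Given $(\sigma,\cD)$, the law of $U=(U_1,\dots,U_m)$ is
\[
\mu(v_1,\dots,v_m)=\frac1n\sum_u\prod_jQ_j^\sigma(u,v_j).
\]
We show that after removing mass $o(1)$, this measure is at most $\Lambda n^{-m}$ everywhere.

\emph{Step 1: routes through the cut.} Given the bodies, which are typical w.h.p., apply Proposition \ref{prop:switch} to the words $z_jy_j$. By (T2) and Markov's inequality, w.h.p.
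\begin{equation}\label{eq:Zsmall}
\sum_{b\in B}Z_r(b,U_j)\le n^{-\min(\beta,1)+(C_0+1)\eps}\le n^{-\beta'-(C_0+1)\eps}\qquad\text{for all }j.
\end{equation}
Since $s\cdot z_j\in B$, \eqref{eq:body} then gives
\begin{equation}\label{eq:Qsmall}
Q_j^\sigma(s,U_j)\le CZ_r(s\cdot z_j,U_j)+n^{-\omega(1)}\le n^{-\beta'}.
\end{equation}

Let $e_j(u)$ be the part of $Q_j^\sigma(u,U_j)$ that comes from routes meeting $B$. The other routes are also routes under $\sigma'$, so
\begin{equation}\label{eq:split}
Q_j^\sigma(u,U_j)\le Q_j^{\sigma'}(u,U_j)+e_j(u).
\end{equation}
For each $y$, exactly one route of $z_jy$ ends at $U_j$. If it meets $b\in B$, then $z_jy$ splits into a prefix $w'$ and a suffix $w''$ with $b\cdot w''=U_j$. By \eqref{eq:body} and (T3), $q_j(y)\le Cn^{C_0\eps}e^{-h_r(w')}e^{-h_r(w'')}$. Summing over $w'$ with \eqref{eq:kraft}, and using \eqref{eq:Zsmall}, gives
\begin{equation}\label{eq:esmall}
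\sum_ue_j(u)\le CKn^{C_0\eps}\sum_{b\in B}Z_r(b,U_j)+n^{-\omega(1)}\le n^{-\beta'}.
\end{equation}

\emph{Step 2: truncation.} Let $\tilde Q_j$ be $Q_j^\sigma$ with all entries above $n^{-\beta'}$ set to zero. Define $\tilde\mu\le\mu$ by using $\tilde Q_j$ in the formula for $\mu$. Both depend only on $(\sigma,\cD)$. The mass lost is the conditional probability that $Q_j^\sigma(s,U_j)>n^{-\beta'}$ for some $j$. By \eqref{eq:Qsmall}, it tends to zero in probability.

In the product $\prod_j\tilde Q_j(u,U_j)$, replace the factors one at a time by their minima with $Q_j^{\sigma'}(u,U_j)$. By \eqref{eq:split}, the $j$th replacement lowers the product by at most $n^{-\beta'(m-1)}e_j(u)$. So by \eqref{eq:esmall}, w.h.p.
\[
\tilde\mu(U)\le\frac1n\sum_u\prod_jQ_j^{\sigma'}(u,U_j)+mn^{-1-m\beta'}.
\]
The last term is $o(n^{-m})$, because $m\beta'>m-1$. In the first term we may w.h.p.\ replace $U$ by $v'$. Since $v'$ is uniform and independent of $\sigma'$, the resulting expression has mean exactly $n^{-m}$. Hence $\tilde\mu(U)\le\Lambda n^{-m}$ w.h.p.

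As $U$ has law $\mu\ge\tilde\mu$, the mass $|\mu_1|$ of the measure $\mu_1=\tilde\mu\,\mathbf 1\{\tilde\mu\le\Lambda n^{-m}\}$ tends to one in probability. Moreover $\|\mu_1\|_2^2\le\Lambda n^{-m}$.

\emph{Step 3: the tails.} The conditional law of $R$ is $\mu\mathbf J$, where $\mathbf J=J_1\otimes\dots\otimes J_m$. By Lemma \ref{lem:mix}, w.h.p.\ $\mathbf J$ has norm at most $n^{-\gamma}$ on functions of mean zero on $V^m$. By the Cauchy--Schwarz inequality,
\[
\big\|\mu_1\mathbf J-|\mu_1|n^{-m}\big\|_1\le n^{m/2}n^{-\gamma}\|\mu_1\|_2\le n^{-\gamma}\sqrt\Lambda\to0.
\]
The remaining mass $1-|\mu_1|$ tends to zero in probability, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}(b)]
Choose a small $\eps$ with $C_0\eps<\liminf\beta-1$. Condition also on $s$, so that the reports become independent. Let $\tilde q_j$ be the restriction of $q_j$ to bodies with $h_r(y)\ge\Lambda$ and $|y|\le K$. Let $\mu_j$ be its image under $y\mapsto s\cdot z_jy$. Typical bodies satisfy these restrictions, so $\prod_j|\mu_j|\to1$ in probability.

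By \eqref{eq:body}, $\tilde q_j\le C/n$. Separating equal and distinct pairs of bodies, and using Lemma \ref{lem:collision}, we get
\[
E\big[\|\mu_j\|_2^2\mid\cD\big]\le C/n+CK^2/n.
\]
On the event of Lemma \ref{lem:mix},
\[
\Big\|\bigotimes_j\mu_jJ_j-n^{-m}\prod_j|\mu_j|\Big\|_1
\le\sum_j\big\|\mu_jJ_j-|\mu_j|/n\big\|_1
\le n^{1/2-\gamma}\sum_j\|\mu_j\|_2.
\]
The right side has mean at most $CmKn^{-\gamma}$. This tends to zero if $\delta<\gamma$.
\end{proof}

\section{Grids and Random Regular Graphs}\label{sec:topologies}

\subsection{A Grid with a Weak Second Network}

\begin{corollary}\label{cor:leak}
Let $L=2$, let $G_1$ be a $d$-dimensional toroidal grid, and let $G_2$ be any connected Cayley graph of degree at most $\Delta$. Let $r_2/r_1=\eps$, and take $\kappa\le r_2$. For all sufficiently small fixed $\eps>0$,
\[
\limsup_n\alpha^*\le\frac{C}{\log(1/\eps)},
\]
where $C$ depends only on $d$ and $\Delta$.
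\end{corollary}

\begin{proof}
In this proof constants depend only on $d$ and $\Delta$. Rescale the rates to $(1,\eps)$. Equation \eqref{eq:malthus} becomes $g_1(\lambda)g_2(\lambda)=1$.

By \eqref{eq:paths}, \eqref{eq:flower} and concavity, $c\theta\|x\|\le f_x(\theta)\le\theta\|x\|$ for $\theta\le1$. Hence $g_1(\theta)\asymp\theta^{-d}$ for $\eps\le\theta\le1$ and large $n$. By \eqref{eq:paths}, $g_2(\theta)\asymp\eps/\theta$ for $\theta\ge2\Delta\eps$. It follows that $\lambda\asymp\eps^{1/(d+1)}$.

With two networks, $(1-p_i)^2=p_1p_2/g_i(\lambda)$. So in \eqref{eq:alphastar} we may use the weights $1/g_i(\lambda)$. Since $\psi(y)\le\sqrt y$, the numerator is then at most $\sum_ig_i(\lambda/2)/g_i(\lambda)\le C$. Every letter of network $2$ has $Ee^{-\lambda T_x}\le g_2(\lambda)$. So the denominator is at least
\[
\log\frac1{g_2(\lambda)}\ge\frac d{d+1}\log\frac1\eps-C.\qedhere
\]
\end{proof}

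The intuition is as follows. A transmission chain crosses a large patch of the grid and leaves it at one of about $\lambda^{-d}$ possible nodes. During that time the outbreak grows only by a constant factor. The set of nodes that could plausibly be infected therefore fills the population long before the epidemic does.

\subsection{Random Regular Graphs}

Now let some or all of the networks be independent uniformly random regular graphs, of fixed even degrees $d_i\ge4$. Define $\lambda$ and $\alpha^*$ by replacing each such network with $d_i/2$ independently labeled $n$-cycles, each of rate $r_i$. In the algorithm, a segment of a route in such a network is any non-backtracking path, at cost $\log(1+\lambda/r_i)$ per edge.

\begin{corollary}\label{cor:regular}
With these conventions, Theorems \ref{thm:main} and \ref{thm:converse} remain true.
\end{corollary}

\begin{proof}
We use the following known result \cite{KW,Wormald}. For fixed even $d\ge4$, the probability that $d/2$ independent uniform Hamilton cycles on $V$ are edge-disjoint is bounded away from zero. Conditioned on this event, their union is contiguous to the uniform $d$-regular graph. That is, the same sequences of events hold w.h.p.\ in the two models.

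Cycles are Cayley graphs, so after rescaling time both theorems apply to the model with cycles. The proof of Theorem \ref{thm:main} is unchanged if the candidates are restricted to the compact set on which the cycles of each network have equal rates.

On a cycle, put $\vartheta=r_i/(r_i+\lambda)$. Then $\vartheta^{\|x\|}\le Ee^{-\lambda T_x}\le\vartheta^{\|x\|}+\vartheta^{n-\|x\|}$. So each letter of cost at most $\Lambda$ has cost $\|x\|\log(1+\lambda/r_i)$, up to an exponentially small error. Runs of such letters from the cycles of one network correspond to non-backtracking paths in that network. The algorithm therefore does not need to know the cycles.

The conditional law of $R$ also depends only on the networks. Thus the conditional error probability of the algorithm, and the conditional total variation distance of $R$ from uniform, are bounded functions of the networks. In the respective regimes they tend to zero in probability. This persists under the conditioning on edge-disjointness, and then under contiguity.
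\end{proof}

When all networks are random regular, the sums in \eqref{eq:malthus} and \eqref{eq:alphastar} are evaluated by geometric series in the limit. The limiting growth rate solves $\sum_id_ir_i/(2r_i+\lambda)=1$. With sums over the active networks,
\[
\lim_n\alpha^*=\frac{\lambda\sum_ia_i}{\sum_ia_i(r_i+\lambda)\log(1+\lambda/r_i)},\qquad
a_i=\frac{d_ir_i}{(2r_i+\lambda)^2}.
\]
For two random $4$-regular networks with rates in the ratio $3:1$, this is about $0.446$. Two reports recover the ratio in an outbreak of size $n^{0.22}$, and ten reports recover it at size $n^{0.40}$. At size $n^{0.45}$, polynomially many reports are needed to notice the epidemic at all.

\section{Conclusions}

For independently labeled Cayley networks of bounded degree and random regular networks of even degree, at least two of which carry the infection, a few reports give either the relative rates or nothing. With $m$ reports the change occurs at outbreak size $n^{(1-1/m)\alpha^*+o(1)}$, where $\alpha^*$ is the ratio of the growth rate to the entropy rate of a transmission chain. A smallest-ball test reaches this limit once its distances are calibrated.

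We have not determined the behavior at the threshold, or the exact power of $n$ that the number of reports must reach when $\alpha>\alpha^*$. Our results also do not cover irregular networks such as Erd\H{o}s--R\'enyi graphs. There we expect the degrees of the reporting nodes to carry some information at every outbreak size, so a converse would have to take a different form.

\end{document}
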